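\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CE}{\textit{CrossExam}}
\newcommand{\CEb}{\textit{CrossExam-base}}

\title{\CE: Recovery and Unwavering Certification against Many Patches at Nearly the Prediction Cost of Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified detection warns about harmful patches, certified recovery restores the benign label, and unwavering certification restores it without a warning. With masks of a given area, existing masking-based defenders need exponentially more model evaluations for recovery, in the number of patches, than detection requires. This paper shows that the exponential surcharge can be confined to offline certification.

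Let masks hide at most a fixed fraction $\alpha$ of the image, and let $s\to\infty$ square patches cover a vanishing fraction of it. For any $t\le s$, our deterministic defender \CE{} silently recovers from $t$ patches and detects every harmful use of $s$ patches. The guarantee holds for every base model and every sample whose masked mutants are unanimous. A prediction takes $\alpha^{-(1+o(1))s}$ evaluations per label bit, and running time of the same order per pixel. Certification takes $\alpha^{-(1+o(1))(t+s)}$ evaluations. Both exponents are optimal among model-agnostic masking defenders that certify unanimous samples. The first is needed for detection alone, and the second is needed by every prediction that chooses all its masks in advance. For patches aligned with tiles that carry sufficiently many bits, the two cost bounds extend to deterministic defenders that use arbitrary input transformations with the same information loss.
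\end{abstract}

\section{Introduction}

An adversarial patch can change the prediction of a deep learning model by overwriting a small region of an image \cite{brown}. Patch robustness certification offers two established answers. Certified detection \cite{mr,patchcensor,vip} guarantees a warning whenever the label is changed. Certified recovery \cite{drs,salman,patchcleanser} guarantees that it is not changed. With \textit{CrossCert}, Zhou et al.\ \cite{crosscert} added \emph{unwavering certification}, in which a defender that is able to warn must return the benign label and stay silent. They obtain it by running two recovery defenders. They evaluate it on single patches and leave its efficiency to future work.

What do the stronger guarantees have to cost? Suppose that the base model remains accurate when a fraction $\alpha$ of the image is masked. To detect $s$ small patches, a defender must hide every possible placement at least once, which takes about $\alpha^{-s}$ evaluations. To recover from $t$ patches, it must also decide between two conflicting explanations of the input, and a decisive mask has to hide both. Hiding every pair of placements takes about $\alpha^{-2t}$ evaluations. The double masking of PatchCleanser \cite{patchcleanser} instead gives each explanation half of the mask area. For $\alpha=1/2$, even its fastest variant makes about $9.48^t$ evaluations, whereas about $2^t$ suffice for detection.

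This paper proposes \CE, which closes this gap. For $t\le s$, it makes every sample with unanimous mutants both unwavering against $t$ patches and detectable against $s$ patches. For fixed $\alpha$, and for many square patches of vanishing total area, it uses
\[
\alpha^{-(1+o(1))s}\ \text{evaluations per label bit to predict},\qquad
\alpha^{-(1+o(1))(t+s)}\ \text{evaluations to certify}
\]
(Thm.~\ref{thm:square}). The first exponent does not depend on $t$. It is the same for pure detection ($t=0$) as for full recovery ($t=s$).

Two ideas lead to this result. \textit{CrossCert} compares two sets of attack configurations during certification. We maintain two such sets during \emph{prediction}, and show that some mask always tests about an $\alpha^s$ fraction of both (Thm.~\ref{thm:base}). Maintaining the sets explicitly takes far more time than the evaluations do. We remove this cost by splitting the image into two parts that divide both unknown placements in the same ratio. The right split is not known, so we try all intervals and read the answer from the connected components of the results (Thm.~\ref{thm:time}).

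The approach also lifts a limit of voting-based recovery. A plurality vote over fixed ablations, each showing a fraction $\beta$ of $n$ tiles, cannot certify more than $(\ln 2)/\beta$ corrupted tiles. For any constant $C$, \CE{} certifies unanimous samples against $C(\ln n)/\beta$ corrupted tiles in polynomial time, provided that $\beta$ and the corrupted fraction are below a constant (Thm.~\ref{thm:vote}).

The paper makes three contributions. First, it shows that recovery and unwavering certification need nearly no more evaluations at prediction time than detection does. Second, it attains this cost with a deterministic algorithm of nearly the same running time. Third, it proves matching lower bounds for model-agnostic masking defenders (Thm.~\ref{thm:lbmask}) and, for tiles with many bits, for deterministic defenders that use arbitrary transformations (Thm.~\ref{thm:lbany}).

\S\ref{sec:pre} gives the background. \S\ref{sec:ce} develops \CE, and \S\ref{sec:eval} evaluates it against lower bounds and existing defenders. \S\ref{sec:rel} discusses related work, and \S\ref{sec:con} concludes.

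\section{Preliminaries}\label{sec:pre}

\subsection{Classification Model and Multi-Patch Attacker}

An image assigns one of finitely many values to each pixel. The label space is $\Y=\{0,\dots,|\Y|-1\}$, with $|\Y|\ge2$. We fix a family of pixel sets, called \textbf{patch regions}. The set $\A_j(x)$ consists of all images obtained from $x$ by arbitrary changes inside at most $j$ patch regions. In particular, $x\in\A_j(x)$.

Following \cite{patchcleanser}, we also fix $n\ge2$ pixel sets, called \textbf{windows}, such that every patch region lies inside some window. We number them by $[n]=\{1,\dots,n\}$. A \textbf{mask} is a set $m\subseteq[n]$. The \textbf{mutant} $x_m$ is obtained by replacing each pixel in the windows of $m$ with a special symbol $\star$. A \textbf{base model} is an arbitrary function $h$ from mutants to $\Y$, and $h(x_m)$ is called a \textbf{vote}. Choosing one window for each patch gives the following property.

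\begin{Property}\label{prop:mask}
If $x'\in\A_j(x)$, then there is $S\subseteq[n]$ with $|S|\le j$ such that $x'_m=x_m$ for every mask $m\supseteq S$.
\end{Property}

In the \textbf{tile model}, the image is divided into $n$ equal disjoint tiles, which serve as both the patch regions and the windows. Single-pixel tiles give the usual $\ell_0$ attacker.

\subsection{Detection, Recovery, and Unwavering Certification}

A defender $D=\langle g,v,c\rangle$ has a prediction function $g$, a warning function $v$, and a certification function $c$. The functions $g$ and $v$ run on every input after deployment. The function $c$ is applied offline to benign samples. The following notions are those of \cite{crosscert}, stated for $j$ patches.

\begin{Definition}[The Three Guarantees]
Against $j$ patches, a sample $x$ is
\begin{itemize}
\item \emph{detectable} if $g(x')\ne g(x)$ implies $v(x')=\textit{True}$ for all $x'\in\A_j(x)$;
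\item \emph{recoverable} if $g(x')=g(x)$ for all $x'\in\A_j(x)$;
\item \emph{unwavering} if $g(x')=g(x)$ and $v(x')=\textit{False}$ for all $x'\in\A_j(x)$.
\end{itemize}
\end{Definition}

We call a defender \textbf{model-agnostic} if it uses $h$ only through evaluations and its certificates are valid for every $h$.

\subsection{Voting-Based and Masking-Based Defenders}\label{sec:known}

We describe the existing designs in the tile model.

\subsubsection{Voting-Based Recovery}\label{sec:voting}
These defenders \cite{ablation,drs,salman} return the plurality vote over a fixed distribution of ablations. Suppose that each ablation shows at least a fraction $\beta$ of the tiles. It misses $t$ independent random tiles with probability at most $e^{-\beta t}$. Hence, if $t>(\ln2)/\beta$, some placement reaches more than half of the ablations. Even a unanimous sample cannot then be certified.

\subsubsection{Masking-Based Detection and Recovery}
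A detection defender \cite{mr,patchcensor,vip} uses masks that together cover every placement, and it warns if the votes differ. For recovery from $t$ patches, PatchCleanser \cite{patchcleanser} takes all unions of $t$ windows as first-round masks. It resolves disagreements by applying two such masks together, and it certifies a sample if all unions of $2t$ windows give the same vote. Its \emph{challenger masking} variant makes a number of evaluations that is linear in the number of first-round masks.

\subsubsection{Critical Limitation}
To keep its double masks within a fraction $\alpha$ of the image, PatchCleanser needs $n\ge2t/\alpha$ windows. Its first round alone then has $\binom nt\ge(2/\alpha)^t$ masks, which is exponentially more than $\alpha^{-t}$. \textit{CrossCert} runs both PatchCleanser and a voting-based defender. Its unwavering certificate therefore inherits both this cost and the limit of \S\ref{sec:voting}.

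\section{\CE}\label{sec:ce}

\subsection{Overview}
\CE{} reduces prediction to a few yes-or-no questions about the benign label. Each answer is supported by the patch placements under which it would explain the votes seen so far. A mask that hides a placement and votes for the opposite answer refutes that placement. The true placement of a certified sample is never refuted. It is therefore safe to reject an answer once all its placements are refuted, and the task is to get there quickly.

\subsection{Unwavering Certification with Two Patch Budgets}

The next definition covers all three guarantees.

\begin{Definition}[$(t,s)$-Protection]\label{def:protect}
Let $0\le t\le s$. A sample $x$ is \emph{$(t,s)$-protected with label $y$} if
\begin{enumerate}
\item[(i)] $g(x')=y$ and $v(x')=\textit{False}$ for all $x'\in\A_t(x)$, and
\item[(ii)] $g(x')\neq y$ implies $v(x')=\textit{True}$ for all $x'\in\A_s(x)$.
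\end{enumerate}
A \emph{$(t,s)$-defender with mask set $\M$} is a deterministic defender that evaluates $h$ only on mutants of its input under masks in $\M$ and has the following property. For every $h$, $x$, and $y$, if $h(x_m)=y$ for all $m\in\M$, then $x$ is $(t,s)$-protected with label $y$.
\end{Definition}

The case $t=0$ is detection with silence on the benign sample, which excludes the defender that always warns. The case $t=s$ gives recovery. For $0<t<s$, the defender is unwavering against $t$ patches and still detects harmful uses of up to $s$. We assume $s\ge1$ throughout.

The function $c$ checks that all votes agree, so the \textbf{certification cost} is at most $|\M|$. The \textbf{prediction cost} is the largest number of evaluations that $g$ and $v$ make on one input, over all inputs and models. We construct defenders from the following primitive.

\begin{Definition}[Witness and Checker]
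Let $\M$ be a family of subsets of a set $V$, and let $f:\M\to\{0,1\}$. A set $S\subseteq V$ is a \emph{$b$-witness} for $f$ if $f(m)=b$ for every $m\in\M$ that contains $S$. A \emph{$(t,s)$-checker} on $V$ with mask set $\M$ is a deterministic algorithm that queries $f$, halts for every $f$, and
\begin{itemize}
\item returns $1$ if $f$ has a $1$-witness of size at most $t$;
\item returns $0$ if $f$ has a $0$-witness of size at most $s$.
\end{itemize}
\end{Definition}

A checker need not have $t\le s$. Every superset of a $b$-witness is again a $b$-witness.

Given a checker on $[n]$, we define $g$ and $v$ on an input $z$ as follows.
\begin{itemize}
\item The $i$th bit of $g(z)$ is the output of the checker on $f(m):=$ the $i$th bit of $h(z_m)$. If the resulting bits do not form a label, then $g(z):=0$.
\item $v(z):=\textit{True}$ if and only if the checker returns $0$ on $f(m):=\mathbf 1[h(z_m)=g(z)]$.
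\end{itemize}

\begin{lem}[From a Checker to a Defender]\label{lem:reduce}
If $t\le s$, then a $(t,s)$-checker on $[n]$ gives a $(t,s)$-defender with the same mask set. Each prediction runs the checker $\lceil\log_2|\Y|\rceil+1$ times.
\end{lem}
\begin{proof}
Suppose that $h(x_m)=y$ for all $m\in\M$. Let $z\in\A_j(x)$, and let $S$ be given by Property~\ref{prop:mask}. Then $h(z_m)=y$ for every $m\in\M$ that contains $S$.

\emph{Case 1}: $j=t$. In the run for bit $i$, the set $S$ is a witness for the $i$th bit of $y$, and $|S|\le t\le s$. Hence $g(z)=y$. In the last run $S$ is a $1$-witness, so $v(z)=\textit{False}$.

\emph{Case 2}: $j=s$ and $g(z)\ne y$. In the last run $S$ is a $0$-witness of size at most $s$, so $v(z)=\textit{True}$.
\end{proof}

\subsection{Design of the Base Framework: \CEb}

Fix $\alpha\in(0,1)$ and a set $V$ with $|V|\le n$, and put $k=\lfloor\alpha|V|\rfloor+t+s$. If $k\ge|V|$, we use the single mask $V$. Otherwise, let
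\[
p_j=\prod_{i=0}^{j-1}\frac{k-i}{|V|-i},
\]
which is the probability that a random $k$-subset of $V$ contains a given $j$-subset. For $i<t+s$ we have $k-i>\alpha|V|$, so the corresponding factors lie in $(\alpha,1]$. Thus
\begin{equation}\label{eq:p}
p_{t+s}\ge\alpha^{t+s},\qquad p_t\le\alpha^{-s}p_{t+s},\qquad p_s\le\alpha^{-t}p_{t+s}.
\end{equation}

We first construct a short list of masks with nearly these frequencies. For a list $\M$, let $\deg(U)$ be the number of its entries that contain $U$.

\begin{lem}[A Balanced Mask Set]\label{lem:balanced}
Suppose $k<|V|$. One can construct, deterministically and in time $n^{O(t+s)}$, a list $\M$ of $M=\lceil7(t+s+2)(\ln n)/p_{t+s}\rceil$ subsets of $V$ of size $k$ such that
\[
\deg(U)\ge Mp_{t+s}/2\ \text{ if } |U|=t+s,\qquad
\deg(U)\le2Mp_{|U|}\ \text{ if } |U|\in\{t,s\}.
\]
\end{lem}
\begin{proof}
Both conditions hold if $\Psi<1$, where
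\[
\Psi=\sum_{|U|=t+s}2^{\lfloor Mp_{t+s}/2\rfloor-\deg(U)}+\sum_{|U|\in\{t,s\}}2^{\deg(U)-\lceil2Mp_{|U|}\rceil}.
\]
Choose the masks independently and uniformly, and write $p=p_{|U|}\ge p_{t+s}$. A term of the first sum has expectation at most $2^{Mp/2}(1-p/2)^M$. A term of the second has expectation at most $4^{-Mp}(1+p)^M$. Both bounds are at most $e^{-Mp/7}\le n^{-(t+s+2)}$. There are at most $3n^{t+s}$ terms, so $\mathbb E\Psi\le3/4$.

Now fix the $Mk$ elements of the masks one at a time, never increasing the conditional expectation of $\Psi$. The conditional expectation of a term is a known power of two times a product over the masks. The factors are $1-\pi/2$ in the first sum and $1+\pi$ in the second, where $\pi$ is the conditional probability that the mask contains $U$. Each $\pi$ is a ratio of binomial coefficients. Since $p_{t+s}\ge n^{-(t+s)}$, we have $M=n^{O(t+s)}$, and the time bound follows.
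\end{proof}

Let $W_1$ be a family of $t$-subsets of $V$, and let $W_0$ be a family of $s$-subsets. They represent the placements that still support the answers $1$ and $0$. Write $\mu_b(m)$ for the fraction of the sets in $W_b$ that are contained in $m$.

A mask that tests only one family can be useless, because the attacker may make it vote for that family. Lem.~\ref{lem:common} finds a mask that tests both, at nearly the rate at which a random mask tests one.

\begin{lem}[A Common Mask for Both Answers]\label{lem:common}
For the list $\M$ of Lem.~\ref{lem:balanced} and all nonempty $W_0,W_1$, some $m\in\M$ satisfies
$\min\{\mu_0(m),\mu_1(m)\}\ge\alpha^{\max\{t,s\}}/8$.
\end{lem}
\begin{proof}
The sum $\sum_m\mu_0(m)\mu_1(m)$ is the average of $\deg(S\cup S')$ over $S\in W_1$ and $S'\in W_0$. Each such union lies in a set of size $t+s$, so the sum is at least $Mp_{t+s}/2$. By Lem.~\ref{lem:balanced} and \eqref{eq:p},
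\[
\sum_m\bigl(\mu_0(m)+\mu_1(m)\bigr)\le2M(p_s+p_t)\le4Mp_{t+s}\,\alpha^{-\max\{t,s\}}.
\]
The claim follows by summing $\mu_0\mu_1\le\min\{\mu_0,\mu_1\}(\mu_0+\mu_1)$ over $m$.
\end{proof}

\begin{algorithm}[t]
\caption{$\textsc{Base}(V,t,s,f)$}\label{alg:base}
\lIf{$\lfloor\alpha|V|\rfloor+t+s\ge|V|$}{\Return{$f(V)$}}
$\M\gets$ the list of Lem.~\ref{lem:balanced}\;
$W_1\gets$ all $t$-subsets of $V$, and $W_0\gets$ all $s$-subsets of $V$\;
\While{$W_0\ne\emptyset$ and $W_1\ne\emptyset$}{
$m\gets$ the first mask in $\M$ that maximizes $\min\{\mu_0(m),\mu_1(m)\}$\;
$b\gets f(m)$\;
remove from $W_{1-b}$ every set contained in $m$\;
}
\Return{$\mathbf 1[W_0=\emptyset]$}\;
\end{algorithm}

\CEb{} is the defender that Lem.~\ref{lem:reduce} builds from Alg.~\ref{alg:base}.

\begin{thm}[Guarantee of \CEb]\label{thm:base}
For $t\ge0$, $s\ge1$, $\alpha\in(0,1)$, and $|V|\le n$, Alg.~\ref{alg:base} is a $(t,s)$-checker. It has $O(\alpha^{-(t+s)}(t+s)\ln n)$ masks, each of size at most $\alpha|V|+t+s$. It makes at most
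\[
8\alpha^{-\max\{t,s\}}(t+s)\ln n+1
\]
queries and takes time $n^{O(t+s)}$. In particular, for $t\le s$, \CEb{} is a $(t,s)$-defender with prediction cost $O(\alpha^{-s}s\log n\log|\Y|)$.
\end{thm}
\begin{proof}
Line 1 is correct because $V$ contains every witness. Otherwise, put $a=\alpha^{\max\{t,s\}}/8$. By Lem.~\ref{lem:common}, each query multiplies $|W_0||W_1|$ by at most $1-a$. This product starts at no more than $n^{t+s}$ and is at least $1$ before the last query. This gives the bound on the queries. Each iteration removes at least one set, so the time is $n^{O(t+s)}$. The number of masks follows from \eqref{eq:p}.

If there is a $1$-witness of size at most $t$, enlarge it to size $t$. It is never removed from $W_1$, so the loop ends with $W_0=\emptyset$ and the output is $1$. If there is a $0$-witness of size at most $s$, its enlargement to size $s$ stays in $W_0$, and the output is $0$.
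\end{proof}

\subsection{\CE{} Framework Design}

\subsubsection{Limitation of \CEb}
\CEb{} makes few evaluations, but it lists all placements in order to choose them. Its running time $n^{O(s)}$ can far exceed $\alpha^{-s}$.

A natural remedy is to split the windows into two parts and nest a checker for one part inside a checker for the other. The numbers of queries then multiply. Their product stays near $\alpha^{-s}$ if the split divides both competing placements in the same ratio. However, the attacker chooses the placement, and a run on an unsuitable split can return either answer. Our \textbf{insight} is that the suitable splits need not be identified. Those that suit one placement form a connected set, and this set must meet the splits that suit any other placement.

\subsubsection{Formulation of \CE}
Assume $1/n\le\alpha<1$ and $t\le s$. Let $C_0\ge2$ be an absolute constant such that Alg.~\ref{alg:base} takes time at most $n^{C_0j}$ whenever its two budgets sum to at most $3j$, for $j\ge1$. Put
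\[
r=\left\lceil\frac{C_0\ln n}{\ln(1/\alpha)}\right\rceil\ge2 .
\]

List the windows of $V$ in increasing order. An \textbf{interval} is a pair $(a,a')$ of integers with $0\le a\le a'\le|V|$. It represents the set $V(a,a']$ of windows in positions $a+1,\dots,a'$, which may be empty. Two intervals are \textbf{adjacent} if they agree in one coordinate and differ by one in the other. An \textbf{$r$-partition} is a sequence of intervals $(a_0,a_1),(a_1,a_2),\dots,(a_{r-1},a_r)$ with $a_0=0$ and $a_r=|V|$.

\begin{algorithm}[t]
\caption{$\textsc{Slide}(V,t,s,f)$, for $t\le s$}\label{alg:slide}
\lIf{$s<r$ or $|V|\le t+s$}{\Return{$\textsc{Base}(V,t,s,f)$}}
$t_1\gets\lfloor t/r\rfloor$, and $s_1\gets\lfloor s/r\rfloor$\;
\ForEach{interval $(a,a')$}{
$I\gets V(a,a']$\;
let $f_I(m_1):=\textsc{Slide}\bigl(V\setminus I,\ t-t_1,\ s-s_1,\ m_2\mapsto f(m_1\cup m_2)\bigr)$, computed on demand\;
$\varphi(a,a')\gets\textsc{Base}(I,\ t_1+1,\ s_1,\ f_I)$\;
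}
\lIf{some connected component of $\varphi^{-1}(1)$ contains an $r$-partition}{\Return{$1$}}
\Return{$0$}\;
\end{algorithm}

\CE{} is the defender that Lem.~\ref{lem:reduce} builds from Alg.~\ref{alg:slide}. In the recursive case, the mask set consists of all unions $m_1\cup m_2$, over all intervals. Here $m_1$ is a mask of the outer checker on $I$, and $m_2$ is a mask of the inner checker on $V\setminus I$. This set does not depend on $f$.

The recursive call is legitimate. The function $j-\lfloor j/r\rfloor$ is nondecreasing, so $t-t_1\le s-s_1$. Also, $1\le s-s_1<s$ when $s\ge r$.

\subsubsection{Analysis of One Interval}
In the next two lemmas, we assume that line 1 of Alg.~\ref{alg:slide} does not apply and that the inner calls are correct checkers. Lem.~\ref{lem:nest} says that an interval gives the right answer if it splits a witness suitably.

\begin{lem}[Nested Checkers]\label{lem:nest}
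Let $I=V(a,a']$.
\begin{enumerate}
\item[(a)] If $S$ is a $1$-witness for $f$ with $|S|=t$ and $|S\cap I|\in\{t_1,t_1+1\}$, then $\varphi(a,a')=1$.
\item[(b)] If $S$ is a $0$-witness for $f$ with $|S|=s$ and $|S\cap I|=s_1$, then $\varphi(a,a')=0$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), let $m_1$ be an outer mask that contains $S\cap I$. The set $S\setminus I$ is a $1$-witness for $m_2\mapsto f(m_1\cup m_2)$ and has size at most $t-t_1$. Hence $f_I(m_1)=1$. Thus $S\cap I$ is a $1$-witness for $f_I$ of size at most $t_1+1$, and the outer checker returns $1$. The proof of (b) is the same, with the value $0$ and the sizes $s-s_1$ and $s_1$.
\end{proof}

\subsubsection{Analysis across Intervals}
The attacker may control $\varphi$ on all other intervals. Lem.~\ref{lem:slide} shows that this does not matter. A $1$-witness lets an interval slide across $V$ with $\varphi=1$ all the way. A $0$-witness puts an interval with $\varphi=0$ on every path from an interval holding too many of its windows to one holding too few.

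\begin{lem}[Cross-Checking by Connectivity]\label{lem:slide}
If $f$ has a $1$-witness of size at most $t$, then some component of $\varphi^{-1}(1)$ contains an $r$-partition. If $f$ has a $0$-witness of size at most $s$, then no component does.
\end{lem}
\begin{proof}
Since $|V|>t+s$, we may enlarge the witness $S$ to size exactly $t$ or $s$, respectively. Define the \emph{load} of $(a,a')$ to be $|S\cap V(a,a']|$. The loads of adjacent intervals differ by at most one.

\emph{Case 1}: $S$ is a $1$-witness. Let $G$ be the set of intervals of load $t_1$ or $t_1+1$. By Lem.~\ref{lem:nest}(a), $\varphi=1$ on $G$. Since $t$ is a sum of $r$ numbers from $\{t_1,t_1+1\}$, the set $G$ contains an $r$-partition. It remains to show that $G$ is connected.

Take $(a,a')\in G$ with $a'<|V|$. If its load is $t_1$, move to $(a,a'+1)$. If its load is $t_1+1$, then $a<a'$, and we move to $(a+1,a')$. Each move stays in $G$ and increases $a+a'$, so we reach an interval with right endpoint $|V|$. The intervals of $G$ with this endpoint form a path, because the load of $(a,|V|)$ is monotone in $a$. Hence $G$ is connected.

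\emph{Case 2}: $S$ is a $0$-witness. Suppose that a component contains an $r$-partition. The loads of its intervals are integers that sum to $s$. So one load is at least $s_1$ and one is at most $s_1$. A path between these two intervals within the component visits an interval of load exactly $s_1$. By Lem.~\ref{lem:nest}(b), $\varphi=0$ there, which is a contradiction.
\end{proof}

\subsubsection{Theoretical Guarantee of \CE}
Each outer checker receives only about a $1/r$ share of the patch budgets. This makes its exhaustive bookkeeping affordable, while the recursion remains shallow. Running times below exclude the time spent inside the base model.

\begin{thm}[Guarantee of \CE]\label{thm:time}
Let $0\le t\le s$, $s\ge1$, and $1/n\le\alpha<1$. Alg.~\ref{alg:slide} is a $(t,s)$-checker on $[n]$ whose masks have at most $\alpha n+3s$ windows. Its number of queries and its running time are at most $F\alpha^{-s}$. Its number of masks and the time to list them are at most $F\alpha^{-(t+s)}$. Here
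\[
F=\exp\left(O\left(\frac{\ln^2n\,\ln(2s)}{\ln(1/\alpha)}\right)\right).
\]
Thus, for fixed $\alpha$ and $s\le n$, \CE{} is a $(t,s)$-defender with prediction cost $\alpha^{-s}\,2^{O(\log^3n)}\log|\Y|$, and it chooses its masks and its output within the same time bound.
\end{thm}
\begin{proof}
Correctness follows by induction on $s$ from Thm.~\ref{thm:base} and Lem.~\ref{lem:slide}.

\emph{Mask size.} We show by induction that the masks on $V$ have size at most $\alpha|V|+t+2s$. Thm.~\ref{thm:base} covers line 1. Otherwise $s_1\ge1$, and
\[
|m_1\cup m_2|\le(\alpha|I|+t_1+1+s_1)+\bigl(\alpha|V\setminus I|+t-t_1+2(s-s_1)\bigr)\le\alpha|V|+t+2s.
\]

\emph{Depth.} If $s\ge r$, then $s_1\ge s/(2r)$. So the recursion has depth at most $2r\ln s$.

\emph{Time.} Let $T(t,s)$ be the largest running time over $|V|\le n$, counting the queries as steps. Line 1 takes time $n^{O(r)}$, since either $t+s<2r$ or a single query is made. Otherwise there are $n^{O(1)}$ intervals. For each of them, $t_1+1+s_1\le3s_1$, so the outer checker's own computation takes time at most
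\[
n^{C_0s_1}\le n^{C_0s/r}\le\alpha^{-s}.
\]
Since $t_1\le s_1$ and $1/\alpha\le n$, it makes at most $n^{O(1)}\alpha^{-s_1}$ inner calls. The final test takes time $n^{O(1)}$: for each component and each $j\le r\le n$, compute the endpoints that can be reached from $0$ by $j$ consecutive intervals of that component. Therefore
\[
\alpha^sT(t,s)\le n^{O(1)}\bigl(1+\alpha^{s-s_1}T(t-t_1,s-s_1)\bigr).
\]
Unrolling gives $\alpha^sT(t,s)\le n^{O(r\ln(2s))}$, which has the stated form $F$.

\emph{Masks.} An outer checker has at most $n^{O(1)}\alpha^{-(t_1+s_1)}$ masks. So the time $T'$ to list all masks satisfies
\[
T'(t,s)\le n^{O(1)}\bigl(\alpha^{-s}+\alpha^{-(t_1+s_1)}T'(t-t_1,s-s_1)\bigr).
\]
The same unrolling gives $T'(t,s)\le F\alpha^{-(t+s)}$.
\end{proof}

Merging windows removes the dependence of the overhead on $n$, and a slightly smaller $\alpha$ absorbs the extra $3s$ windows.

\begin{cor}\label{cor:merge}
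For all $\alpha\in(0,1)$ and $\gamma>0$ there is $\eta>0$ with the following property. If $0\le t\le s$ and $1\le s\le\eta n$, then there is a $(t,s)$-checker on $[n]$ with $O(\alpha^{-(1+\gamma)(t+s)})$ masks of size at most $\alpha n$. It makes $O(\alpha^{-(1+\gamma)s})$ queries in time $O(n\alpha^{-(1+\gamma)s})$. The constants depend only on $\alpha$ and $\gamma$.
\end{cor}
\begin{proof}
Put $\alpha_0=\alpha^{1+\gamma/2}$, and fix an integer $C\ge1/\alpha_0$ with $\alpha_0+3/C<\alpha$. Divide $[n]$ into $N=Cs$ groups of at most $n/N+1$ windows each. Apply Thm.~\ref{thm:time} to the groups, with $\alpha_0$ in place of $\alpha$. The groups that meet a witness form a witness that is no larger. A mask has at most $(\alpha_0+3/C)(n+N)$ windows, which is at most $\alpha n$ if $\eta$ is small. Finally, $F=2^{O(\log^3(2s))}=O(\alpha^{-\gamma s/2})$.
\end{proof}

We can now state the result for the usual patch attacker, whose squares may lie anywhere.

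\begin{thm}[Square Patches at Arbitrary Positions]\label{thm:square}
For all $\alpha\in(0,1)$ and $\gamma>0$ there is $\eta>0$ with the following property. Let the image have $w\times w$ pixels, and let the patch regions be all $\ell\times\ell$ squares. If $0\le t\le s$, $s\ge1$, and $s\ell^2\le\eta w^2$, then there is a $(t,s)$-defender whose masks hide at most $\alpha w^2$ pixels, with
\[
\text{prediction cost }O\bigl(\alpha^{-(1+\gamma)s}\log|\Y|\bigr)
\quad\text{and}\quad
\text{certification cost }O\bigl(\alpha^{-(1+\gamma)(t+s)}\bigr).
\]
Its prediction time is $O(w^2\alpha^{-(1+\gamma)s}\log|\Y|)$. The constants depend only on $\alpha$ and $\gamma$.
\end{thm}
\begin{proof}
Choose $\delta\in(0,1)$ so small that $\alpha'=\alpha/(1+\delta)^4$ satisfies $(\alpha')^{-(1+\gamma/2)}\le\alpha^{-(1+\gamma)}$. Cover the image by a grid of $n=\lceil w/u\rceil^2$ cells of side $u=\lceil\ell/\delta\rceil$. Extend each cell by $\ell-1$ pixels to the right and downward to obtain a window. Each patch lies in the window of the cell that contains its top-left pixel.

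For small $\eta$ we have $u\le\delta w$ and $s/n\le su^2/w^2\le4\eta/\delta^2$. So Cor.~\ref{cor:merge} applies with $\alpha'$ and $\gamma/2$. Its masks hide at most $\alpha'n(u+\ell)^2\le\alpha'(1+\delta)^4w^2=\alpha w^2$ pixels. Lem.~\ref{lem:reduce} completes the proof.
\end{proof}

\subsubsection{Combining \CE{} with Voting}
Ablations show only a small fraction $\beta$ of the image. This corresponds to $\alpha=1-\beta$ close to $1$, where the factor $F$ is large. We handle this case by running the checker inside small blocks and letting the blocks vote.

\begin{thm}[Small Ablations]\label{thm:vote}
For every $\gamma>0$ there is $\eta>0$ with the following property. In the tile model, let $0<\beta\le\eta$, $1/\beta\le s\le\eta n$, and $0\le t\le s$. Then there is a $(t,s)$-defender whose mutants each show at least $\beta n$ tiles, with
\[
\text{prediction cost }O\bigl(n^2e^{(1+\gamma)\beta s}\log|\Y|\bigr)
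\quad\text{and}\quad
\text{certification cost }O\bigl(n^2e^{(1+\gamma)\beta(t+s)}\bigr).
\]
It chooses its masks and its output in time $n^{O(1)}e^{(1+\gamma)\beta s}\log|\Y|$. The constants depend only on $\gamma$.
\end{thm}
\begin{proof}
Fix $\delta\in(0,1/2]$ with $(1+\delta)^4\le1+\gamma$. Let $P$ be the largest prime that is at most $n$, and put $L=\lceil\beta n/\delta\rceil$ and $\rho=L/P$. The hypotheses give $\beta n\ge1/\eta$. Hence, for small $\eta$, the prime number theorem gives $\rho\le(1+\delta)\beta/\delta\le1$.

Identify $P$ of the tiles with $\mathbb Z_P$. For each $\xi\in\mathbb Z_P\setminus\{0\}$ and $\zeta\in\mathbb Z_P$, form the block $B=\{\xi i+\zeta:0\le i<L\}$. A random block contains a given element of $\mathbb Z_P$ with probability $\rho$, and two given elements with probability at most $\rho^2$. So, if $|S|\le j$, the mean and the variance of $|S\cap B|$ are at most $\rho j$. By Chebyshev's inequality, at least three quarters of the blocks satisfy
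\[
|S\cap B|\le\rho j+2\sqrt{\rho j}\le j':=\lceil(1+\delta)\rho j+1/\delta\rceil .
\]

The ratio $s'/L$ tends to $0$ with $\eta$. So Cor.~\ref{cor:merge}, with parameters $1-\delta$ and $\delta$, gives a $(t',s')$-checker on each block $B$. Run it on $m\mapsto f(m\cup([n]\setminus B))$, and return the majority of the $P(P-1)$ outputs. If $S$ is a $b$-witness for $f$, then $S\cap B$ is a $b$-witness on $B$. When $S$ is within its budget, at least three quarters of the runs therefore return $b$. Thus we have a $(t,s)$-checker.

Each of its masks leaves at least $\delta L\ge\beta n$ tiles visible. Since $-\ln(1-\delta)\le\delta(1+\delta)$, for $j\in\{t,s\}$ we have
\[
(1-\delta)^{-(1+\delta)j'}=O\bigl(e^{(1+\delta)^4\beta j}\bigr).
\]
The costs follow from Cor.~\ref{cor:merge} and Lem.~\ref{lem:reduce}.
\end{proof}

\subsubsection{Soundness and Completeness}
The certificates are sound against an attacker who knows the base model, the masks, and the algorithm. They are incomplete, since a sample can be protected without being unanimous.

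The base model need not be correct under every mask of the permitted size. If the windows are numbered at random before deployment, each mask of \CEb{} is a uniformly random set of its size. A sample that is misclassified under a fraction $\varepsilon$ of such masks is then certified with probability at least $1-\varepsilon|\M|$.

\section{Evaluation}\label{sec:eval}

\subsection{Research Questions}
Our evaluation is analytical. It addresses three questions.
\begin{itemize}
\item[RQ1] Can another masking defender have a smaller exponent, or reach the same one without adaptivity?
\item[RQ2] Can transformations other than masking reduce the exponents?
\item[RQ3] How does \CE{} compare with existing defenders?
\end{itemize}

\subsection{Setup}
For RQ1, suppose that the image contains $N\ge t+s$ disjoint patch regions. A \emph{permitted mask} is any pixel set that contains at most $k$ of these regions in full. A \textbf{$k$-masking defender} evaluates $h$ only on mutants of its input under permitted masks, which may depend on the input. Its certification procedure is deterministic. For every $h$, this procedure reports a label $y$ only if the sample is $(t,s)$-protected with label $y$, and it reports $y$ whenever all permitted masks vote for $y$. Prediction may be randomized. In that case, Def.~\ref{def:protect} must hold with probability at least $2/3$ on each input.

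For RQ2, we use the tile model with $n\ge t+s$. Each tile has $\sigma$ possible contents. A \textbf{general defender} is deterministic and may evaluate $h$ on any inputs it likes, which we call queries. It assigns to each image $x$ a set $\mathcal C(x)$ of at most $M$ queries. For every $h$, if all queries in $\mathcal C(x)$ receive the label $y$, then $x$ must be $(t,s)$-protected with label $y$. The defender \textbf{loses at most $k$ tiles of information} if each query belongs to $\mathcal C(x)$ for at most $\sigma^k$ images $x$. Masking at most $k$ tiles is one example.

\subsection{Results and Analysis}

\subsubsection{Answering RQ1}
The following bounds come from counting the placements that the masks must cover.

\begin{thm}[Lower Bounds for Masking]\label{thm:lbmask}
For every $k$-masking defender:
\begin{enumerate}
\item[(a)] the prediction cost is at least $\frac13(N/k)^s$, even if $t=0$;
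\item[(b)] the prediction cost is at least $\frac13(N/k)^{t+s}$ if all masks are chosen before any vote is seen;
\item[(c)] certification makes at least $(N/k)^{t+s}$ evaluations in the worst case.
\end{enumerate}
\end{thm}
\begin{proof}
Fix an image $z$ and an image $\bar z$ that differs from it in every pixel. For a set $S$ of the $N$ regions, let $z^S$ agree with $\bar z$ on $S$ and with $z$ elsewhere. A mutant of $z$ is also a mutant of $z^S$ exactly when its mask contains $S$. A permitted mask contains at most a fraction $(k/N)^j$ of the sets of $j$ regions.

(a) Under $h\equiv1$, the defender silently returns $1$ on $z$ with probability at least $2/3$. Let $|S|=s$, and change $h$ to $0$ on all mutants of $z^S$. Now $z^S$ is protected with label $0$, so this probability is at most $1/3$. The two runs coincide until a mask containing $S$ is used. Hence, under $h\equiv1$, such a mask is used with probability at least $1/3$. Averaging over $S$ gives the bound.

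(b) Split any set of $t+s$ regions into $S$ and $S'$, of sizes $t$ and $s$. Let $h_1$ be $1$ on the mutants of $z^S$ and $0$ elsewhere. Obtain $h_2$ from $h_1$ by assigning $0$ to all mutants of $z^{S'}$. A silent output $1$ on $z$ has probability at least $2/3$ under $h_1$ and at most $1/3$ under $h_2$. The votes on $z$ differ only for masks that contain $S\cup S'$. So the chosen masks include such a mask with probability at least $1/3$. Their distribution does not depend on $h$, and averaging again gives the bound.

(c) Under $h\equiv1$, the image $z$ is certified with label $1$. Suppose that none of the masks used contains $S\cup S'$, with $S,S'$ as in (b). Change $h$ to $0$ on all mutants of $z^{S\cup S'}$. Then $z$ is still certified with label $1$, and $z^{S\cup S'}$ is certified with label $0$. The image $z^S$ belongs to both $\A_t(z)$ and $\A_s(z^{S\cup S'})$. The first certificate requires a silent output $1$ on it, and the second forbids this. Hence every set of $t+s$ regions lies in some mask used.
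\end{proof}

In the setting of Thm.~\ref{thm:square}, take $N=\lfloor w/\ell\rfloor^2$ and $k=\lfloor\alpha w^2/\ell^2\rfloor$. For small $\eta$,
\[
N/k\ge(1-\sqrt\eta)^2/\alpha\ge\alpha^{-(1-\gamma)}.
\]
Thus both exponents of Thm.~\ref{thm:square} are optimal. For recovery, adaptivity halves the optimal prediction exponent.

The match is closer in the tile model. For $k\le\alpha n+3s$, we have $(n/k)^s\ge\alpha^{-s}e^{-3s^2/(\alpha n)}$. If $n\ge s^2/\alpha$, the prediction cost of \CEb{} is therefore within a factor $O(s\log n\log|\Y|)$ of the least possible cost of detection with masks of the same size.

\subsubsection{Answering RQ2}
A general query need not hide any particular tiles. Lem.~\ref{lem:blind} shows that, on a typical image, it nevertheless acts like a mask. It is shared by many images that differ in a single tile, and it can be shared in this way along only about $k$ tiles.

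\begin{lem}[Every Transformation Acts Like a Mask]\label{lem:blind}
Suppose that $|\mathcal C(x)|\le M$ for all $x$, that each query lies in $\mathcal C(x)$ for at most $\sigma^k$ images $x$, and that $(4nM)^2\le\sigma^\delta$ for some $\delta\in(0,1)$. Let $j\le n$. Let the sets $\mathcal E(z)\subseteq\mathcal C(z)$ satisfy $\mathcal E(z)\cap\mathcal C(x)\ne\emptyset$ whenever $x$ and $z$ differ in at most $j$ tiles. Then
\[
\max_z|\mathcal E(z)|\ge\frac12\left(\frac{(1-\delta)n}{k}\right)^j .
\]
\end{lem}
\begin{proof}
Put $\theta_1=\sigma/(4nM)$ and $\theta_2=\theta_1/(4nM)\ge\sigma^{1-\delta}$. For a query $q$, let $U_q=\{z:q\in\mathcal E(z)\}$, so that $|U_q|\le\sigma^k$. An \emph{$i$-line} is a set of $\sigma$ images that agree outside tile $i$. For $z\in U_q$, let $B(z,q)$ be the set of tiles $i$ for which the $i$-line through $z$ contains at least $\theta_1$ images of $U_q$.

\emph{Step 1: the sets $B(z,q)$ cover most placements.} Choose a uniform set $S$ of $j$ tiles. Then choose a uniform pair $(x,z)$ of images that agree outside $S$. The image $z$ is uniform and independent of $S$. Condition on $S$ and $x$, and fix $i\in S$ and $q\in\mathcal C(x)$. Given the other tiles of $z$, its tile $i$ is uniform. So the event that $z\in U_q$ and $i\notin B(z,q)$ has probability at most $\theta_1/\sigma$. The union of these events over $i$ and $q$ has probability at most $nM\theta_1/\sigma=1/4$. Since $\mathcal E(z)$ meets $\mathcal C(x)$, with probability at least $3/4$ we have $S\subseteq B(z,q)$ for some $q\in\mathcal E(z)$.

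\emph{Step 2: these sets are usually small.} Fix $q$. For $z\in U_q$, let $N_i(z)$ count the images of $U_q$ that agree with $z$ on tiles $1,\dots,i$. Call $z$ \emph{exceptional for $q$} if
\begin{equation}\label{eq:exc}
N_i(z)>N_{i-1}(z)/\theta_2
\end{equation}
for some $i\in B(z,q)$. On one $i$-line, $N_{i-1}$ is constant, and the values of $N_i$ sum to at most $N_{i-1}$. So at most $\theta_2$ images of $U_q$ on that line satisfy \eqref{eq:exc}. At most $|U_q|/\theta_1$ of the $i$-lines contain $\theta_1$ or more images of $U_q$. Hence at most $n\theta_2|U_q|/\theta_1=|U_q|/(4M)$ images are exceptional for $q$. Since $\sum_q|U_q|\le M\sigma^n$, at most a quarter of all images are exceptional for some query. If $z\in U_q$ is not exceptional for $q$, then
\[
\sigma^k\ge|U_q|=\prod_{i=1}^n\frac{N_{i-1}(z)}{N_i(z)}\ge\theta_2^{|B(z,q)|},
\]
and so $|B(z,q)|\le k/(1-\delta)$.

\emph{Step 3.} With probability at least $1/2$, the set $S$ lies in some $B(z,q)$ with $q\in\mathcal E(z)$ and $|B(z,q)|\le k/(1-\delta)$. Given $z$, this event has probability at most $|\mathcal E(z)|\,\bigl(k/((1-\delta)n)\bigr)^j$. The claim follows.
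\end{proof}

\begin{thm}[Lower Bounds for Arbitrary Transformations]\label{thm:lbany}
Suppose that a general defender loses at most $k$ tiles of information and that $(4nM)^2\le\sigma^\delta$ for some $\delta\in(0,1)$. Then its prediction cost $Q$ and its certificate size $M$ satisfy
\[
Q\ge\frac12\left(\frac{(1-\delta)n}{k}\right)^{s},\qquad
M\ge\frac12\left(\frac{(1-\delta)n}{k}\right)^{t+s}.
\]
\end{thm}
\begin{proof}
Let $h_z$ be $1$ on $\mathcal C(z)$ and $0$ elsewhere. Under $h_z$, the defender silently returns $1$ on $z$. Let $\mathcal E(z)\subseteq\mathcal C(z)$ be the set of queries answered by $1$ in this run, so that $|\mathcal E(z)|\le Q$. Suppose that $x$ is within $s$ tiles of $z$ and that $\mathcal C(x)\cap\mathcal E(z)=\emptyset$. The model that is $1$ exactly on $\mathcal E(z)$ produces the same run on $z$. It also protects $x$ with label $0$, which is a contradiction. So Lem.~\ref{lem:blind} applies with $j=s$.

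Next, suppose that $x$ and $z$ differ in at most $t+s$ tiles and that $\mathcal C(x)\cap\mathcal C(z)=\emptyset$. Under $h_z$, they are protected with labels $0$ and $1$, respectively. These guarantees conflict on any image in the nonempty set $\A_t(z)\cap\A_s(x)$. So Lem.~\ref{lem:blind} applies with $\mathcal E=\mathcal C$ and $j=t+s$.
\end{proof}

The condition on $\sigma$ excludes certification by enumerating the patch contents. A $32\times32$ color tile has $\log_2\sigma=24576$, so $\delta=0.01$ is allowed whenever $nM\le2^{120}$.

\subsubsection{Answering RQ3}
Table~\ref{tab:compare} compares the costs of recovery when half of the image may be masked. The entries for PatchCleanser are $\binom{4t}{t}$ and $\binom{4t}{2t}$. They come from merging the tiles into $4t$ windows, the fewest that \S\ref{sec:known} allows.

\begin{table}[h]
\centering
\caption{Recovery from $t=o(n)$ patches in the tile model, with $\alpha=1/2$ and fixed $|\Y|$. Entries count model evaluations, up to factors $2^{o(t)}$.}\label{tab:compare}
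\begin{tabular}{|l|c|c|}
\hline
Defender & Prediction & Certification\\ \hline
PatchCleanser with challenger masking \cite{patchcleanser} & $(256/27)^t\approx9.48^t$ & $16^t$\\ \hline
Any one-round masking defender (Thm.~\ref{thm:lbmask}) & $\ge4^t$ & $\ge4^t$\\ \hline
\CE{} (Cor.~\ref{cor:merge}) & $\mathbf{2^t}$ & $\mathbf{4^t}$\\ \hline\hline
Any masking defender, detection only (Thm.~\ref{thm:lbmask}) & $\ge2^t$ & $\ge2^t$\\ \hline
\end{tabular}
\end{table}

For small ablations, plurality voting stops at $(\ln2)/\beta$ corrupted tiles, however many votes it takes. Within the range of Thm.~\ref{thm:vote}, setting $t=s=\lceil C(\ln n)/\beta\rceil$ gives polynomial prediction and certification costs for every constant $C$. By Thm.~\ref{thm:lbmask}(a), even detection needs $e^{\beta s}/3$ evaluations. So, in this range, $(\log n)/\beta$ is the largest order that polynomially many evaluations can reach.

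\subsection{Threats to Validity}
Our results concern cost, and we report no experiments. Recovery requires unanimity on more masks than detection does, so its certified accuracy can still be lower. The gains are asymptotic in the number of patches, and the factor $F$ is large for small instances. For one patch, challenger masking is already optimal up to a constant factor in the tile model. \CE{} chooses its masks sequentially, and we do not determine how many parallel batches suffice. The lower bounds do not apply to defenders that inspect the weights of the base model.

The attacker's freedom to place each patch anywhere also matters. Suppose that all $t$ patches must lie in the same half of the image, left or right, and that $\alpha=1/2$. Then two masks suffice for detection. Now let a mask vote $0$ exactly when it hides more than half of the left half. Each vote refutes at most a fraction $2^{-t}$ of the left placements with label $0$, and likewise of the right placements with label $1$. Deterministic recovery thus still needs $2^t$ evaluations against this attacker.

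\section{Related Work}\label{sec:rel}

Masking-based detection began with Minority Reports \cite{mr} and was developed in PatchCensor \cite{patchcensor} and ViP \cite{vip}. The closest earlier recovery algorithm is the challenger masking of PatchCleanser \cite{patchcleanser}. It already eliminates candidates adaptively, but it spends one double mask on each candidate. \CE{} eliminates a fraction of all remaining placements with each mask. PatchCURE \cite{patchcure} reduces cost by changing the architecture of the model. CertMask \cite{certmask} reports recovery from one round of masks that are each designed to cover one patch. By the proof of Thm.~\ref{thm:lbmask}(b), a one-round guarantee for \emph{every} base model requires each pair of disjoint patch regions to share a mask, so that design falls outside our comparison.

We take unwavering certification, and the idea of comparing sets of attack configurations, from \textit{CrossCert} \cite{crosscert}. HiCert \cite{hicert} and MRCert \cite{mrcert} extend certification to inconsistent samples and to patched inputs. Tram\`er \cite{tramer} showed, by inefficient reductions, that detection is equivalent to classification at half the radius. That factor of two appears in our certification exponent but not in our prediction exponent. Covering designs have also been used to verify networks against few-pixel attacks \cite{calzone}.

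Several ingredients of our proofs are classical. Alg.~\ref{alg:base} runs two greedy covers \cite{lovasz} at once. The use of intersecting certificates to guide queries appears in decision-tree complexity \cite{bi} and in the probing of quorum systems \cite{pw}. Lem.~\ref{lem:common} is a two-sided relative of the frequency argument of Fredman and Khachiyan \cite{fk}. Lem.~\ref{lem:balanced} uses the method of conditional expectations \cite{raghavan}, and Thm.~\ref{thm:vote} uses two-point sampling \cite{cg}. Step 2 of Lem.~\ref{lem:blind} follows the chain-rule proof of Han's inequality \cite{han}.

Splitting an unknown set into parts that can be handled exhaustively is the idea behind splitters \cite{nss}. An interval that divides two sets in the same ratio is familiar from the universal chord theorem \cite{levy} and from necklace bisection \cite{gw}. In a search problem, one can try every split and verify the solution found. Here the outcome of a split cannot be verified, and the connectivity test of Lem.~\ref{lem:slide} replaces that step.

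\section{Conclusion}\label{sec:con}
We have determined the optimal cost exponents of model-agnostic masking against many small, freely placed patches. On samples with unanimous mutants, silent recovery from $t$ patches together with detection of $s\ge t$ patches has exponent $s$ for prediction and $t+s$ for certification. \CE{} attains both deterministically, with the same exponent for its prediction time. It remains open whether the quasi-polynomial overhead can be made polynomial and how few parallel batches suffice.

\end{document}
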